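\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\title{The Time Complexity of Optimal Shallow Classification and Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the time needed to fit an exactly optimal decision tree of depth $h$ to
$n$ samples with a fixed number of numerical features. To our knowledge, the best
worst-case bounds were $O(n^h)$ for the squared loss and $O(n^{h-1}\log n)$ for
the misclassification loss. We improve both. An optimal regression tree of depth
two can be found in almost linear time, and one of depth $h$ in time
$n^{h-1+o(1)}$. An optimal classification tree can be found in time
$\Ot(n^{e(h)})$ for an explicit $e(h)=h-\log_2h+O(1)$, with $e(4)=5/2$ and
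$e(5)=3$. Under the combinatorial clique hypothesis, no combinatorial algorithm
improves on $e(h)$ at any depth. Under the hyperclique hypothesis, the optimal
exponent over all algorithms is $h-\Theta(\log h)$. The latter holds for
classification, for regression, and for trees with regularized linear models at
the leaves.
\end{abstract}

\section{Introduction}

Shallow decision trees are among the few predictors that a person can read in
full, and a growing literature fits them by global optimization instead of greedy
splitting. With numerical features the main obstacle is the number of thresholds.
Every node has about $n$ of them, so exhaustive dynamic programming over trees of
depth $h$ takes time of order $n^h$. Modern solvers prune much of this search on
benchmark data, but pruning has not lowered the worst-case exponent.

This leaves a basic question open: must every level of the tree cost a factor
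$n$? For the squared loss the question already arises at depth two, where we know
of no subquadratic algorithm.

Our method resembles the split search that Lefakis, Zadorozhnyi and Blanchard \cite{LZB}
use for greedy piecewise-linear trees. If a threshold is confined to a window,
then every sample outside the window has a known side. They use the optimal loss
of these settled samples as a lower bound that may discard the whole window, and
they absorb the other samples incrementally. We confine all thresholds
on a path to windows at once. Instead of a single bound we keep a table, which has one
entry for each way in which the subtree below may treat the undecided samples.
The table loses no information, and it shrinks together with the window. As a
result, the last $\log_2h-O(1)$ levels of a classification tree come at no
polynomial cost.

For the squared loss we combine the same separation of samples with geometric
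arguments. This gives an almost linear algorithm at depth two, and it saves
$\Omega(\log h)$ levels even when the leaves hold regularized linear models.
Finally, we prove conditional lower bounds. For combinatorial algorithms they
match our classification exponent at every depth, and our regression exponent at
depth three. For unrestricted algorithms they show that only $O(\log h)$ levels
can be saved.

\section{Related work}

Finding an optimal tree of unbounded size is NP-hard \cite{HR}. Practical exact
methods use integer programming \cite{BD}, dynamic programming on binary features
\cite{Mur}, or branch-and-bound on numerical features \cite{MMW,BLD}. Depth two is
a central case in \cite{Mur,MMW,BLD}. The depth-two routine of \cite{BLD}, for
instance, spends linear time on each root threshold that it examines.

For the misclassification loss, Auer, Holte and Maass \cite{AHM} solve depth two
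in time $O(n\log n)$. Enumerating the upper levels then gives
$O(n^{h-1}\log n)$. Their method needs a finite set of leaf predictions, so it
does not cover the squared loss. With $D$ features, dynamic programming over all
boxes takes time $O(n^{2D+1})$ \cite{Kob}; see \cite{CG} for regression on
lattices. This helps only when $D$ is below roughly $h/2$. The parameterized
hardness results of \cite{OS,Kob} do not determine the exponent for a given depth.

Several of our tools come from computational geometry. Alternating between cutting
a region and simplifying the input inside it is the principle of Chan's algorithm
for Klee's measure problem \cite{Chan}, which builds on \cite{OY}, and of offline
dynamic algorithms such as \cite{Epp}. Our depth-two algorithm uses random sampling
as in \cite{CS}, and a hierarchy of envelopes that resembles a kinetic tournament
\cite{BGH}. Our reductions write vertices as digits of coordinates, reverse these
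digits, and realize weights by finite differences. We take these devices from the
lower bounds for maximum-weight boxes \cite{BDT} and from the prefix coverings used
for Klee's problem \cite{Kun,GK}. What we add is their placement in a tree, where
the number of nodes available for reversed copies determines the exponent.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:theory} gives the
lower bounds, Section~\ref{sec:tract} gives the algorithms, and
Section~\ref{sec:conc} lists what remains open. Proofs are collected in the
Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Leaf models}

Sample $i\in[n]$ has split features $\psi_i\in\mathbb R^D$, a response $y_i$, a
weight $\omega_i>0$ and, for linear leaves, regressors $x_i\in\mathbb R^d$. An
internal node with feature $j$ and threshold $t$ sends the sample right if
$\psi_i^j>t$, and left otherwise. A leaf that receives the set $A\subseteq[n]$ pays
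one of the following costs:
\begin{align}
c(A)&=\min_{y}\sum_{i\in A}\omega_i\ind[y_i\ne y],\tag{C}\\
c(A)&=\min_{w\in\mathbb R}\sum_{i\in A}\omega_i(y_i-w)^2,\tag{R}\\
c(A)&=\min_{w\in\mathbb R^d}\sum_{i\in A}\omega_i(y_i-\langle w,x_i\rangle)^2
      +\lambda\|w-w_0\|_2^2.\tag{L}
\end{align}
Here $\lambda\ge0$ and $w_0$ are given and are the same for all leaves. For two
classes, (R) is proportional to the Gini impurity. The task is to find a tree of
depth at most $h$ with minimum total cost.

The parameters $h,D,d$ and the number of classes are constants. Input numbers are
integers bounded by a polynomial in $n$, and we use the word RAM. The notation
$\Ot$ hides powers of $\log n$.

\subsection{Tree formalism}\label{sec:formal}

Empty leaves cost nothing, so we may assume that trees are complete. In the
algorithms we replace each feature by its ranks $1,\dots,n$, breaking ties
arbitrarily, and we use integer thresholds. A threshold is \emph{legal} if it does
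not separate two samples that were tied. All minima over thresholds range over
legal values, and an empty minimum is $+\infty$.

Write $h=g+r$. A path of $g$ tests, each with a direction, selects a set of samples
which we call its \emph{cell}. There are $O(n^g)$ such paths. Once an optimal tree
of depth $r$ is known for every cell, bottom-up dynamic programming over the paths
finishes in time $O(n^g)$.

We now define the exponent. For $h\ge2$, let $r(h)$ be the largest integer $r$ with
$2^r-1\le h-r$, and let $g(h)=h-r(h)$. By maximality,
\begin{equation}\label{eq:range}
2^{r(h)}-1\le g(h)\le 2^{r(h)+1}-1 .
\end{equation}
Call $h$ \emph{exceptional} if the second inequality is an equality. This happens
for $h=4,9,18,35,\dots$ Set
\[
e(h)=\begin{cases}g(h)-\frac12&\text{if $h$ is exceptional,}\\
g(h)&\text{otherwise.}\end{cases}
\]
By \eqref{eq:range}, $e(h)=h-\log_2h+O(1)$.

\section{Theoretical analysis}\label{sec:theory}

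\subsection{Preliminaries and aim}

We bound the number of levels that an algorithm can save, using two standard
hypotheses. Both concern possibly randomized algorithms on inputs with $N$
vertices.

The \emph{hyperclique hypothesis} \cite{LVW} says that for no $k>3$ and
$\varepsilon>0$ can a $k$-clique in a $3$-uniform hypergraph be detected in time
$O(N^{k-\varepsilon})$. Refuting it would give an exponential improvement over
exhaustive search for Max-3-SAT \cite{LVW}.

The \emph{combinatorial clique hypothesis} \cite{ABV} makes the same statement for
graphs and $k\ge3$, but only for combinatorial algorithms. As usual, this is an
informal term that excludes fast matrix multiplication. Theorem~\ref{thm:lower} is
stated as a reduction and does not depend on this term.

\subsection{Lower bounds for trees of depth $h$}

Let $T^*$ be the complete tree of depth $h$ in which each of the $D=2^h-1$ internal
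nodes $v$ tests its own feature $\psi^v$. A leaf is labelled $-1$ if it is a left
child, and $+1$ otherwise. Fix an integer $Z\ge1$. The \emph{anchors} are the $2^D$
points of $\{0,Z\}^D$. They are labelled by $T^*$ with any thresholds in $[0,Z)$.

\begin{lemma}\label{lem:force}
Suppose that no leaf of a tree of depth at most $h$ contains anchors of both
labels. Then the tree is $T^*$, with thresholds $t_v\in[0,Z)$.
\end{lemma}

Heavy anchors therefore leave only the thresholds free. All other samples will have
coordinates in $\{0,\dots,Z\}$, so we may assume $t_v\in\{0,\dots,Z-1\}$. Let $Z$
be a power of $N$, and write thresholds in base $N$ with the most significant digit
first.

\begin{lemma}\label{lem:term}
Let $u$ be a strict ancestor of an internal node $v$. Let $G$ be an integer-valued
function of the first $j\ge0$ digits of $t_u$ and the first $j'\ge0$ digits of
$t_v$. In time $O(N^{j+j'})$ one can construct at most $N^{j+j'}$ samples, with
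integer weights at most $4\max|G|$, whose weight misclassified by $T^*$ equals $G$
plus a known constant.
\end{lemma}

Thus a long prefix of one threshold can interact cheaply with a short prefix of
another. To let the trailing digits of two thresholds interact, we copy each
threshold in reverse order to a node further down. About $\log_2h$ levels provide
enough nodes for these copies.

\begin{theorem}\label{thm:lower}
Fix $h\ge3$, $D=2^h-1$ and $a\ge1$. Suppose that an algorithm solves one of the
following problems in time $O(n^a)$: {\rm(C)} with two classes and unit weights;
{\rm(R)}; or {\rm(L)} with $d=1$, $\lambda=0$ and unit weights. Then for some $k$
and $\varepsilon>0$, an elementary reduction with one call to this algorithm solves
in time $O(N^{k-\varepsilon})$
\begin{enumerate}
\item[(i)] $k$-clique in graphs, if $a<e(h)$;
\item[(ii)] $k$-clique in $3$-uniform hypergraphs, if $a<h-\lceil2\log_2h\rceil$.
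\end{enumerate}
If the algorithm accepts weights, then {\rm(i)} extends to minimum-weight
$k$-clique with polynomially bounded integer edge weights.
\end{theorem}

\section{Tractability analysis}\label{sec:tract}

\subsection{Computational complexity of classification}\label{sec:tables}

Write $h=g+r$ with $g,r\ge1$, and let $q=2^r-1$. Fix the features and directions of
a path of length $g$. Fix also the features and leaf labels of the subtree of depth
$r$ below it. There are $O(1)$ such choices. Let $\bar n\in(n,4n]$ be a power of
four. The path has thresholds $t\in\{0,\dots,\bar n-1\}^g$, and the subtree has
thresholds $s\in\{0,\dots,n\}^q$. Let $\ell_i(s)$ be the loss of the subtree on
sample $i$. For every $t$ we need
\[
V(t)=\min_s\sum_{i\in\mathrm{cell}(t)}\ell_i(s).
\]

A \emph{window} $W$ of side $m$ is a product of $g$ dyadic intervals of length $m$.
Its \emph{core} $\cK(W)$ consists of the samples that lie in $\mathrm{cell}(t)$ for
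all $t\in W$. Its \emph{undecided set} $\cU(W)$ consists of those that lie in
$\mathrm{cell}(t)$ for some, but not all, $t\in W$. Ranks are distinct, so
$|\cU(W)|\le g(m-1)$.

For a set $A$ of samples, the \emph{$A$-type} of $s$ records, for each node $v$ of
the subtree, how many members of $A$ have rank at most $s_v$ in the feature of $v$.
There are $(|A|+1)^q$ types. The $A$-type determines the leaf reached by each
$i\in A$. It also determines the $A'$-type for each $A'\subseteq A$. Define
\begin{equation}\label{eq:table}
\Phi_W(\tau)=\min\Big\{\sum_{i\in\cK(W)}\ell_i(s):\ s\text{ has $\cU(W)$-type }\tau\Big\}.
\end{equation}
The smallest entry of $\Phi_W$ is a lower bound for $V$ on $W$, of the kind used
for pruning in \cite{LZB}. If $W=\{t\}$, then the table has the single entry
$V(t)$.

\begin{lemma}\label{lem:halve}
The table of the window of side $\bar n$ can be computed in time $\Ot(n^q)$. From
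the table of a window of side $m$, the tables of its $2^g$ subwindows of side $m/2$
can be computed in time $\Ot(m^q)$.
\end{lemma}

All windows of side $m$ together cost $\Ot((n/m)^gm^q)$, which is $\Ot(n^g)$ when
$q\le g$. When $q>g$ the large windows dominate the cost. The next lemma lets us
skip them.

\begin{lemma}\label{lem:sqrt}
Let $r\ge2$. The table of any window of side $m=\sqrt{\bar n}$ can be computed
directly in time $\Ot(m^q)$.
\end{lemma}

\begin{theorem}\label{thm:class}
For every $h\ge2$, problem {\rm(C)} can be solved deterministically in time
$\Ot(n^{e(h)})$.
\end{theorem}

\subsection{Speeding up regression at depth two}

In (R) the leaf predictions cannot be enumerated, so we need another summary of the
settled samples. Number the samples in the order in which they enter one child of
the root as the root threshold moves. Fix the feature of that child, with ranks
$\rho_i$. For $t\in[n]$ and $\theta\in\{0,\dots,n\}$ put
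\[
\nu_t(\theta)=\sum_{i\le t,\ \rho_i\le\theta}\omega_i,\qquad
\sigma_t(\theta)=\sum_{i\le t,\ \rho_i\le\theta}\omega_iy_i,\qquad
\mu_t=\frac{\sigma_t(n)}{\nu_t(n)} .
\]
Splitting the first $t$ samples at $\theta$ lowers their cost by
\begin{equation}\label{eq:gain}
\Gamma_t(\theta)=\frac{(\sigma_t(\theta)-\mu_t\nu_t(\theta))^2}
{\nu_t(\theta)\,(1-\nu_t(\theta)/\nu_t(n))},
\end{equation}
where $0/0=0$. Let $\Delta(n)$ stand for a factor of the form
$2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.

\begin{lemma}\label{lem:report}
Let $\Theta\subseteq\{0,\dots,n\}$, and let $\gamma_1,\dots,\gamma_n\ge0$ be
rationals with $O(\log n)$ bits. All pairs $(t,\theta)\in[n]\times\Theta$ with
$\Gamma_t(\theta)>\gamma_t$ can be listed in time $(n+X)\Delta(n)$, where $X$ is
the number of such pairs.
\end{lemma}

Random sampling provides levels $\gamma_t$ for which $X$ is small. This yields the
best split of every prefix.

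\begin{theorem}\label{thm:reg}
For every $h\ge2$, problem {\rm(R)} can be solved in expected time
$n^{h-1}\Delta(n)$ by an algorithm whose output is always optimal. In particular,
depth two takes expected time $n^{1+o(1)}$.
\end{theorem}

\subsection{Regularized linear leaves}

In (L), the core of a window adds a quadratic penalty to each leaf, just as the
ridge term does. The undecided samples enter only through their second moments. A
window contains $m^g$ paths, so for large $g$ we can afford to preprocess its core
for all values of these moments.

\begin{theorem}\label{thm:lin}
For every $h\ge2$, problem {\rm(L)} can be solved in time $O(n^a)$ with
\[
a=h-\tfrac12\log_2h+\log_2\log_2h+O(d^2).
\]
This includes {\rm(R)} as the case $d=1$, $x_i=1$, $\lambda=0$.
\end{theorem}

\subsection{Discussion of the results}

Theorems~\ref{thm:lower}--\ref{thm:lin} combine as follows. The \emph{optimal
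exponent} is the infimum of all $a$ such that, for each fixed $D$, the problem can
be solved in expected time $O(n^a)$. At $h=2$ the lower bound is the cost of
reading the input.

\begin{corollary}
Under the hyperclique hypothesis, the optimal exponent of each of {\rm(C)},
{\rm(R)} and {\rm(L)} is $h-\Theta(\log h)$ as $h\to\infty$ with $d$ fixed. Under
the combinatorial clique hypothesis, the optimal exponent of combinatorial
algorithms is $e(h)$ for {\rm(C)} at every depth $h\ge2$, and for {\rm(R)} at
depths two and three.
\end{corollary}

\begin{table}
\centering
\caption{Exponents of $n$, ignoring factors $n^{o(1)}$.}
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|}\hline
Depth $h$&2&3&4&5&6&7&8&9&10\\\hline
(C), from \cite{AHM}&1&2&3&4&5&6&7&8&9\\
(C), Theorem~\ref{thm:class}&1&2&2.5&3&4&5&6&6.5&7\\\hline
(R), exhaustive search&2&3&4&5&6&7&8&9&10\\
(R), Theorem~\ref{thm:reg}&1&2&3&4&5&6&7&8&9\\\hline
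Conditional combinatorial lower bound&1&2&2.5&3&4&5&6&6.5&7\\\hline
\end{tabular}
\end{table}

\begin{remark}
The same count governs both sides. A subtree is free for the algorithm when it has
no more thresholds than the path above it. A path is fully used by the reduction
when there is one node below it for each of its thresholds. At the exceptional
depths each condition fails by exactly one node, and the exponent is a
half-integer.
\end{remark}

\begin{remark}
The hidden dependence on the number of features is $D^h$ in Theorem~\ref{thm:reg},
as for exhaustive search. In Theorem~\ref{thm:class} it is $D^{g+q}\le D^{2h}$, so
that algorithm gains only when $n$ is large compared with $D$. Our results are
asymptotic, and we report no experiments.
\end{remark}

\section{Conclusion}\label{sec:conc}

An exact algorithm need not pay a factor $n$ for every level of a decision tree.
Regression at depth two takes almost linear time, and $\Omega(\log h)$ levels can
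be saved in all three leaf models. Under the hyperclique hypothesis this order
cannot be improved. For combinatorial classification algorithms, our conditional
bounds determine the exponent at every depth.

Three questions remain. For unrestricted classification algorithms, the constant in
front of $\log_2h$ is only known to lie between $1$ and $2$. For regression we do
not know whether $e(h)$ is attainable when $h\ge4$. Finally, our lower bound for (R)
uses sample weights, whereas those for (C) and (L) do not.

\appendix
\section{Appendix. Proofs of the main results}

\subsection{Lower bounds}

\begin{proof}[of Lemma~\ref{lem:force}]
Identify the anchors with $b\in\{0,1\}^D$, and let $F(b)$ be the label. The
function $F$ depends on every variable $b_v$. To see this, route the input to $v$,
and set the variables of the left subtree of $v$ to $0$ and those of its right
subtree to $1$.

A tree that separates the labels must therefore test every feature with a threshold
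in $[0,Z)$. It has at most $2^h-1=D$ internal nodes. Hence it is complete and tests
each feature exactly once.

Let $o$ be the root of $T^*$, and suppose that the given tree first tests
$v\ne o$. The subtree of $o$ that does not contain $v$ computes a nonconstant
function of variables that occur nowhere else. So both restrictions $F|_{b_v=0}$
and $F|_{b_v=1}$ depend on $b_o$. Feature $o$ must then be tested on both sides,
which is a contradiction. Thus the first test is $o$. The same argument applies to
each of the two subtrees, and induction on $h$ finishes the proof. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:term}]
Let $p\in\{0,\dots,N^j-1\}$ and $p'\in\{0,\dots,N^{j'}-1\}$ be the two prefixes.
For each pair $(\alpha,\alpha')$ in the same ranges we define one sample.

If $v$ lies to the right of $u$, set $\psi^u=(\alpha+1)Z/N^j$ and
$I_\alpha(p)=\ind[p\le\alpha]$. Otherwise set $\psi^u=\alpha Z/N^j$ and
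$I_\alpha(p)=\ind[p\ge\alpha]$. In both cases $I_\alpha(p)$ indicates that the
sample turns towards $v$ at $u$. Set $\psi^v=(\alpha'+1)Z/N^{j'}$, so that the
sample turns right at $v$ exactly when $p'\le\alpha'$. At the other ancestors of
$v$, choose the value in $\{0,Z\}$ that leads towards $v$. Set the coordinates in
the right subtree of $v$ to $Z$, and all remaining coordinates to $0$.

A sample that turns away at $u$, or left at $v$, ends in a leaf that is a left
child. Hence $T^*$ predicts $+1$ exactly when $I_\alpha(p)\ind[p'\le\alpha']=1$.

Taking first differences in each argument, we can write
\[
G(p,p')=\sum_{\alpha,\alpha'}c_{\alpha\alpha'}\,I_\alpha(p)\,\ind[p'\le\alpha'],
\]
where each $c_{\alpha\alpha'}$ is a signed sum of at most four values of $G$. Give
the sample the weight $|c_{\alpha\alpha'}|$ and the label
$-\operatorname{sign}c_{\alpha\alpha'}$, and omit it if $c_{\alpha\alpha'}=0$. Its
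misclassified weight is
$c_{\alpha\alpha'}I_\alpha(p)\ind[p'\le\alpha']+\max(0,-c_{\alpha\alpha'})$.
Summing over the samples proves the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{Graphs.} We minimize $\sum_{l<l'}w(z_l,z_{l'})$ over
$z\in\{0,\dots,N-1\}^k$. For clique detection, $w$ is $0$ on edges and $1$ on all
other pairs, including equal vertices. For minimum-weight clique, $w$ is the edge
weight on edges and a sufficiently large number on all other pairs.

Let $g=g(h)$ and $r=r(h)$. Let $K$ be an even constant and $Z=N^K$. Let
$v_1,\dots,v_g$ be a path in $T^*$ that starts at the root. The node $v_g$ has
$2^{r+1}-2$ internal strict descendants.

If $h$ is not exceptional, then by \eqref{eq:range} we can assign to each $v_b$ its
own such descendant, called its \emph{mirror}. The $K$ digits of $t_{v_b}$ are
clique variables $z_{b,1},\dots,z_{b,K}$. If $h$ is exceptional, there are $g-1$
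such descendants. In that case $v_g$ has no mirror, and only its first $K/2$ digits
are clique variables. In both cases there are $k=Ke(h)$ variables.

Digit $K+1-i$ of the mirror of $v_b$ is called the \emph{copy} of $z_{b,i}$. We use
Lemma~\ref{lem:term} to create the following terms.
\begin{enumerate}
\item For each copy, a penalty of $k^2\max|w|+1$ if it differs from its original.
The two prefixes have total length $i+(K+1-i)=K+1$.
\item For each pair of variables $z_{b,i},z_{b',j}$, named so that $i\ge j$, the
term $w(z_{b,i},z_{b',j})$. If $v_b$ has a mirror, we read the copy of $z_{b,i}$
and the original $z_{b',j}$. The total prefix length is $(K+1-i)+j\le K+1$.
Otherwise $b=g$ and $j\le i\le K/2$, and we read both originals, with total length
at most $K$. If also $b'=g$, the second node in Lemma~\ref{lem:term} is any mirror,
with an empty prefix.
\end{enumerate}
The penalty exceeds the range of the sum of all terms of the second kind. So every
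minimizer has correct copies, and the minimum over the thresholds is the minimum of
the clique objective. We have used $O(n_0)$ samples, where $n_0=N^{K+1}$.

\emph{Hypergraphs.} Now the objective has one $0/1$ term for each triple of
variables. Let $g=h-\lceil2\log_2h\rceil$, which exceeds $a\ge1$, and let
$Z=N^{2K}$. Each of $v_1,\dots,v_g$ holds $2K$ variables, so $k=2gK$. Its digits
$2i-1$ and $2i$ have \emph{level} $i$. The odd digits of a node form one
\emph{strand}, and its even digits form another.

For each pair of distinct strands, choose a separate mirror below $v_g$. This is
possible because
\[
g(2g-1)\le2h^2-2\le2^{h-g+1}-2 .
\]
The mirror holds copies of both strands in order of decreasing level. A variable of
level $i$ lies within the first $2i$ digits of its node. Each of its copies lies
within the first $2(K+1-i)$ digits of a mirror.

Penalize incorrect copies by $k^3$. For each triple, read a variable of least level
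from its node, and read the other two from a mirror that contains both. Every term
has total prefix length at most $2K+2$. We have used $O(n_0)$ samples, where now
$n_0=N^{2K+2}$.

\emph{Classification.} Let $\Lambda\ge1$ bound the total weight of the samples
built so far. Add the anchors, each with weight $\Omega>\Lambda$. A tree that mixes
anchor labels in a leaf costs at least $\Omega$, while $T^*$ costs at most
$\Lambda$. By Lemma~\ref{lem:force}, an optimal tree is $T^*$ with some thresholds.
Each of its leaves contains an anchor and therefore keeps its label. Hence the
optimal cost $E$ is the minimum of the clique objective plus a known constant.

For the two detection problems all terms are bounded by constants, so we can take
$\Lambda=O(n_0)$ and $\Omega=\Lambda+1$. Replacing weights by duplicates leaves
$O(n_0)$ samples of unit weight.

\emph{Regression.} Use the same weighted samples, with $\Omega=10\Lambda^2$. A leaf
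whose two labels have weights $P\ge Q$ costs
\[
\frac{4PQ}{P+Q}=4Q-\frac{4Q^2}{P+Q}\ \ge\ 2Q .
\]
Mixing anchor labels costs at least $2\Omega>4\Lambda$, so it is not optimal. In
$T^*$ every leaf has $P\ge\Omega$, and the values $Q$ sum to at most $\Lambda$. The
subtracted terms therefore sum to at most $4\Lambda^2/\Omega=0.4$. The optimal cost
lies in $[4E-0.4,\,4E]$, and this determines the integer $E$.

For (L), write each weight as a sum of $O(\log N)$ powers of four. Represent a
summand $4^j$ of a sample with label $y$ by a unit-weight sample with the same
split features, regressor $2^j$ and response $2^jy$. Its loss is $4^j(y-w)^2$, so
all leaf costs are unchanged.

\emph{Running time.} In every case the total time is $\Ot(n_0^a)$. For large $K$ we
have $(K+1)a<Ke(h)=k$ in case (i), and $(2K+2)a<2gK=k$ in case (ii). \qed
\end{proof}

\subsection{Classification}

Consider a table indexed by $A$-types of $q\ge1$ thresholds, and let
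$A'\subseteq A$. Each of the following operations takes time $\Ot((|A|+1)^q)$.

\emph{Adding} $\sum_{i\in A'}\ell_i$ to the table. The loss $\ell_i$ is a function
of $q$ bits, each of which compares one coordinate of the type with a constant. Its
multilinear expansion is a combination of at most $2^q$ indicators of orthants.
Place the coefficients at the corners of these orthants in an empty array, and take
prefix sums along each axis.

\emph{Compressing} the table to $A'$-types. Scan the table, and keep the minimum
over the $A$-types that induce each $A'$-type.

We store minimizing thresholds with every entry, so optimal subtrees can be
recovered.

\begin{proof}[of Lemma~\ref{lem:halve}]
For the largest window $W$, start with the table on all $s$ that is $0$ on legal
values and $+\infty$ elsewhere. Add the losses of $\cK(W)$ and compress to
$\cU(W)$-types.

For a subwindow $W'$ of any window $W$ we have
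\[
\cK(W)\subseteq\cK(W')\subseteq\cK(W)\cup\cU(W),\qquad\cU(W')\subseteq\cU(W).
\]
A scan of $\cU(W)$ finds both $\cU(W')$ and $\cK(W')\setminus\cK(W)$. The losses of
the latter set are constant on each $\cU(W)$-type. So adding them commutes with the
minimum in \eqref{eq:table}. Adding them to $\Phi_W$ and compressing to
$\cU(W')$-types gives $\Phi_{W'}$. Since $|\cU(W)|<gm$, this takes time
$\Ot(m^q)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sqrt}]
Write $\cK=\cK(W)$ and $\cU=\cU(W)$. Write $s=(s_o,s')$ and $s'=(s_L,s_R)$, where
$s_o$ is the root threshold of the subtree. Each of $s_L$ and $s_R$ has $(q-1)/2$
coordinates. Note that $q\ge3$, so $n\le m^{q-1}$.

For an interval $I$ of values of $s_o$, let $A(I)$ be the set of samples in $\cK$
whose side at the root is not constant on $I$. Then $|A(I)|<|I|$. The function
\[
G_I(s')=\min_{s_o\in I}\sum_{i\in A(I)}\ell_i(s_o,s')
\]
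depends only on the $A(I)$-type of $s'$. For a singleton $I$ it is $0$ or $+\infty$,
according to legality. If $I_1,I_2$ are the two halves of $I$, then
\[
G_I(s')=\min_{j=1,2}\Big[G_{I_j}(s')
 +\sum_{i\in A(I)\setminus A(I_j)}\ell_i(\min I_j,s')\Big],
\]
because the samples in the last sum keep their side on $I_j$. This step takes time
$\Ot(|I|^{q-1})$. Since $q-1\ge2$, the whole recursion for $G_I$ obeys the same
bound.

Now cut the range of $s_o$ into $O(m)$ intervals of length at most $m$, on each of
which no sample of $\cU$ changes side. Fix such an interval $I$, and put
$A=A(I)\cup\cU$, so that $|A|=O(m)$.

For $s_o\in I$, the loss of $\cK\setminus A(I)$ has the form $H_L(s_L)+H_R(s_R)$.
Tabulate $H_L$ and $H_R$ on all their $(n+1)^{(q-1)/2}\le m^{q-1}$ arguments, with
$+\infty$ on illegal ones. Compress both tables to $A$-types.

An $A$-type of $s'$ constrains $s_L$ and $s_R$ separately, and it determines
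$G_I(s')$. Hence the minimum loss of $\cK$, over $s_o\in I$ and $s'$ of that type,
is the sum of three table entries. Compute these $O(m^{q-1})$ sums and compress them
to $\cU$-types.

The $\cU$-type of $s_o$ is constant on $I$. Taking minima over the intervals that
share this type gives $\Phi_W$. The total time is $\Ot(m\cdot m^{q-1})$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:class}]
Suppose first that $h$ is not exceptional. Take $g=g(h)$ and $r=r(h)$, so that
$q\le g$. Apply Lemma~\ref{lem:halve} from side $\bar n$ down to side $1$. Summing
over powers of two, all values $V(t)$ are obtained in time
\[
\sum_{m\le\bar n}\Ot\big((\bar n/m)^gm^q\big)=\Ot(n^g).
\]

If $h$ is exceptional, take $g=g(h)-1$ and $r=r(h)+1\ge2$, so that $q=g+1$. Use
Lemma~\ref{lem:sqrt} at side $\sqrt{\bar n}$ and Lemma~\ref{lem:halve} below it.
The time is
\[
\sum_{m\le\sqrt{\bar n}}\Ot\big((\bar n/m)^gm^{g+1}\big)=\Ot(n^{g+1/2}).
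\]

In both cases the exponent is $e(h)$. Repeat this for the $O(1)$ choices of
features, directions and labels, and finish as in Section~\ref{sec:formal}. \qed
\end{proof}

\subsection{Regression with constant leaves}

We use the following bound on Davenport--Schinzel sequences \cite{SA}. Consider a
sequence over $M\ge2$ symbols in which adjacent entries differ and alternating
subsequences $a,b,a,b,\dots$ have length bounded by a constant. Such a sequence has
length $O(M\log M)$.

\begin{proof}[of Lemma~\ref{lem:report}]
By \eqref{eq:gain}, $\Gamma_t(\theta)>\gamma_t$ holds exactly when
\[
f_t(\theta):=\pm\big(\sigma_t(\theta)-\mu_t\nu_t(\theta)\big)
-\sqrt{\gamma_t\,\nu_t(\theta)\,\big(1-\nu_t(\theta)/\nu_t(n)\big)}\ >\ 0
\]
for one of the two signs. This includes the case of an empty side, where
$f_t(\theta)=0$. We treat each sign separately. A range tree, built in time
$\Ot(n)$, evaluates $\nu_t(\theta)$ and $\sigma_t(\theta)$ in time $\Ot(1)$.

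\emph{Comparing two functions.} Let $B\subseteq[n]$ be a block of consecutive
indices. The ranks $\rho_i$ with $i\in B$ cut $\{0,\dots,n\}$ into $|B|+1$
intervals, on each of which no sample of $B$ changes side. Call them the
\emph{slabs} of $B$.

Let $t,t'\in B$. The differences $\nu_{t'}-\nu_t$ and $\sigma_{t'}-\sigma_t$ involve
only samples of $B$, so they are constant on a slab. Therefore, on a slab,
\[
f_t(\theta)-f_{t'}(\theta)=\alpha+\beta\nu-\sqrt{P(\nu)}+\sqrt{Q(\nu)},
\qquad\nu=\nu_t(\theta),
\]
with constants $\alpha,\beta$ and polynomials $P,Q$ of degree at most two. The term
$\sigma_t(\theta)$, which may oscillate arbitrarily, has cancelled.

The right side is a semialgebraic function of $\nu$ of constant complexity. Its
domain thus splits into $O(1)$ intervals of constant sign, whose endpoints are
algebraic numbers of bounded degree. Moreover, $\nu_t(\theta)$ is nondecreasing in
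$\theta$. So the slab splits into $O(1)$ intervals on which $f_t-f_{t'}$ has constant
sign, and binary search finds them in time $\Ot(1)$. We break ties between functions
by index.

\emph{Envelopes.} Build a balanced $b$-ary tree of blocks over $[n]$, of height
$H=\lceil\log_bn\rceil$. For each block $B$ we compute its \emph{envelope}. This is
a partition of $\{0,\dots,n\}$ into intervals, each labelled by an index $t\in B$
that maximizes $f_t$ on it.

To do so, cut the envelopes of the children of $B$ at the slab boundaries of $B$.
This adds at most $b|B|$ pieces. Inside one slab, regard each of the $M$ pieces as a
partial function. Any two of them change order $O(1)$ times on their common domain,
and their domains are intervals. Hence the labels along the upper envelope of any
$M'\ge2$ pieces form a Davenport--Schinzel sequence, of length $O(M'\log M')$. Two
envelopes can be merged by overlaying them and comparing two functions on each
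resulting interval. Divide and conquer therefore gives the envelope of the slab in
time $\Ot(M)$. It has $O(M\log n)$ pieces.

Let $S_j$ be the total number of pieces over all blocks at height $j$. Then
$S_0=n$ and $S_j\le C(S_{j-1}+bn)\log n$ for a constant $C$. Consequently
$S_j\le bn(2C\log n)^H$ for all $j$. With
$\log_2b=\lceil\sqrt{\log n\log\log n}\,\rceil$, all envelopes are built in time
$n\Delta(n)$.

\emph{Reporting.} For each $\theta\in\Theta$, start at the root block. Inspect the
children of a block exactly when its envelope is positive at $\theta$. Each such
block contains an index $t$ for which $(t,\theta)$ is reported. The total time is
$\Ot(|\Theta|+bHX)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:reg}]
Put the legal thresholds in uniformly random order. Let $\Theta_j$ consist of the
first $2^j$ of them, or of all of them if there are fewer. We compute
$\gamma^j_t=\max_{\theta\in\Theta_j}\Gamma_t(\theta)$ for all $t$, by induction on
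$j$. The case $j=0$ is a direct evaluation. To pass from $j$ to $j+1$, apply
Lemma~\ref{lem:report} to $\Theta_{j+1}\setminus\Theta_j$ and the levels
$\gamma_t^j$. Then update the maxima from the reported pairs.

Fix $t$ and one of the at most $2^j$ new positions. By exchangeability, the
threshold at this position is strictly better than all of $\Theta_j$ with
probability at most $1/(2^j+1)$. Hence $\mathbb EX\le n$ in every round. There are
$O(\log n)$ rounds, so the best split of every prefix is found in expected time
$n\Delta(n)$.

Do this for each root feature, in both increasing and decreasing order, and for each
child feature. Prefix sums give the costs of the unsplit children. We then know the
best subtree on both sides of every root threshold, and a scan solves depth two. For
general $h$, apply this to the cells of the $O(n^{h-2})$ paths of length $h-2$.
\qed
\end{proof}

\subsection{Regularized linear leaves}

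We use point location among algebraic surfaces \cite{CEGS}, in the following form.
There is an absolute constant $c$ such that, for fixed $p$ and fixed degree, any $M$
polynomials in $p$ variables can be preprocessed in $O(M^{cp})$ operations. The
result is a list of sign vectors together with a search structure. Given a point at
which none of the polynomials vanishes, the structure finds the sign vector of that
point in the list in $O(\log M)$ operations.

Our polynomials $P$ have integer coefficients and our queries are integer points, all
with $O(\log n)$ bits. Replacing $P$ by the pair $2P-1$, $2P+1$ removes the
nonvanishing condition and still determines the sign of $P$.

\begin{proof}[of Theorem~\ref{thm:lin}]
Let $M_i=\omega_i(x_i,y_i)(x_i,y_i)^\top$. Then $c(A)=\varphi(\sum_{i\in A}M_i)$,
where
\[
\varphi(M)=\min_w\ (w,-1)^\top M\,(w,-1)+\lambda\|w-w_0\|_2^2
\]
for positive semidefinite $M$. Set $\varphi=0$ on all other symmetric matrices. The
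graph of $\varphi$ is semialgebraic, with complexity depending only on $d$.

Use the notation of Section~\ref{sec:tables}, without leaf labels. Fix a window $W$
of side $m$ and a $\cU(W)$-type $\tau$ that contains a legal $s$. The type confines
each $s_v$ to an interval, and it determines the leaf of every undecided sample.

For $t\in W$ and a leaf $l$, let $z_l$ be the sum of $M_i$ over the samples of
$\cU(W)\cap\mathrm{cell}(t)$ that reach $l$. The vector $z=(z_l)_l$ has
$p=2^r(d+1)(d+2)/2$ integer coordinates, and it is computed in time $O(m)$. Let
$C_l(s)$ be the sum of $M_i$ over the core samples that reach $l$. We need
\begin{equation}\label{eq:query}
\min_{s\text{ of type }\tau}\ \sum_l\varphi\big(C_l(s)+z_l\big).
\end{equation}

\emph{Preprocessing.} The matrix $C_l(s)$ depends only on the thresholds above $l$.
So \eqref{eq:query} is solved by a dynamic program with $r$ layers. A state consists
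of a node and the thresholds of its ancestors in the subtree, and the program
chooses a threshold for that node. Each layer has $O(n^{r-1})$ states. Its choices
are therefore determined by $O(n^{r+1})$ pairwise comparisons.

Suppose that the choices in all lower layers are fixed. Then each comparison is
between two sums of at most $2^r$ terms $\varphi(C+z_l)$, with known matrices $C$.
By quantifier elimination, it is decided by the signs of $O(1)$ polynomials in $z$ of
bounded degree.

Build a point location structure for the polynomials of the lowest layer. For each
sign vector in its list, record the resulting choices, and build the structure of
the next layer under these choices. Continue for $r$ layers. Each structure has
$n^{O(rp)}$ outcomes and takes time $n^{O(rp)}$ to build. The total time is thus
$O(n^\kappa)$, where $\kappa=c'd^2r^22^r$ and $c'$ is an absolute constant.

A query $z$ passes through $r$ structures. By induction on the layers, the recorded
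choices are optimal for $z$. So \eqref{eq:query} and a minimizer are found in time
$\Ot(1)$.

\emph{Total time.} There are $(\bar n/m)^g$ windows. Each has $O(m^q)$ types and
$m^g$ paths. If $\kappa\le g$, let $m$ be the least power of two with
$m^g\ge n^\kappa$. The time is then
\[
\Ot\big((n/m)^g\,m^q\,(n^\kappa+m^{g+1})\big)=\Ot\big(n^{\,g+2^r\kappa/g}\big).
\]
Take $r=\lfloor\frac12\log_2h-\log_2\log_2h\rfloor$. If $r\ge1$, then
$r^24^r\le h/4$ and $g\ge h/2$. Hence $2^r\kappa/g\le c'd^2/2$, and the exponent is
$h-r+O(d^2)$, as claimed.

It remains to treat the cases $r<1$ and $\kappa>g$. In the second case the last
inequality gives $2^r\le c'd^2/2$. So in both cases $r=O(d^2)$, and exhaustive
search already meets the stated bound. \qed
\end{proof}

\end{document}
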